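# Optimality Conditions of Fractional Order for Optimal Control Problems with Positively Independent Control Constraints

Claude

*Autonomous unpublished manuscript*

We study optimal control problems with initial-final state constraints and uniformly positively independent control constraints, at an extremal where the Hamiltonian grows quadratically and the second variation is nonnegative. Under a surjectivity hypothesis on the initial-final constraints, we compute the exact growth constant of the cost at the orders between two and three governed by the Hoffman constants of the local critical cones. The resulting no-gap conditions are made explicit at tangential junctions and at times where the active gradients lose one unit of rank.

## 1. Introduction

This paper deals with extremals whose second variation is nonnegative on the critical cone without being coercive. Second-order conditions do not tell whether such an extremal is optimal.

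The second-order theory was first developed for linearly independent gradients of the active control constraints, see [11, 12]. Bonnans and Osmolovskiĭ [3] characterized quadratic growth assuming only uniform positive independence of these gradients, and without convexity of the Hamiltonian. For later developments see [2, 4, 16]. In the proof of [3, Thm. 5.5], a loss of linear independence shows up in the Hoffman constants $\kappa_t$ of the local critical cones, which may be unbounded in time. The times at which they are large are set aside, and no trace of them remains in the final conditions. We ask at which order these constants affect the cost, and what they decide when the second variation is degenerate.

For smooth unconstrained extremals, the next test at a conjugate point is of order three [6, 10]. Jacobi conditions are known for problems with inequalities [7, 15] and for piecewise regular extremals [1], but they concern the sign of the second variation. Growth of a general order is studied abstractly in [11], and is related to stability under linear perturbations in [8]. We know of no earlier condition that evaluates the effect of the constants $\kappa_t$.

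Our answer holds for $C^3$ data, under uniform positive independence, quadratic growth of the Hamiltonian, and a surjectivity hypothesis somewhat stronger than the special qualification condition of [3]. Let $\kappa_t$ also bound the inverse slacks of the inactive constraints, and suppose that $\operatorname{meas}\{\kappa_t>1/s\}=O(s^\omega)$ with $0<\omega<1$. If the second variation is nonnegative, then along feasible trajectories
$$\liminf\frac{J(w)-J(\bar w)}{\|y-\bar y\|_\infty^{2+\omega}}=\min_\xi\Gamma(\xi).$$
Here $\xi$ ranges over the normalized Jacobi fields, and $\Gamma(\xi)$ is obtained from the pointwise minimization of the Hamiltonian. More general orders are allowed, so that no assumption on the structure of the active sets is needed. The Hamiltonian may be nonconvex, and the multipliers of the control constraints need not be unique. One consequence is that a loss of linear independence at a single time can produce a strict minimum of order $5/2$, even though all control constraints remain active with positive multipliers. If the minimum of $\Gamma$ is zero, our conditions leave optimality undecided.

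We borrow from [3] the projection on the local critical cones and the separate treatment of the times where $\kappa_t$ is large. The parabolic correction in Lemma 3.1 is the usual one of nonlinear programming [5]. Fractional powers due to tangential contact are familiar in impact dynamics [13].

Section 2 states the hypotheses. Section 3 compares the Hamiltonian with its second-order model and introduces the Jacobi fields. The growth constant is computed in Section 4. Section 5 gives explicit junction terms and examples.

## 2. Framework

### 2.1. The problem and the hypotheses

A *trajectory* is a pair $w=(u,y)\in L^\infty(0,T;\mathbb R^m)\times W^{1,\infty}(0,T;\mathbb R^n)$ such that $\dot y=f(u,y)$ a.e. We write $\eta=(y(0),y(T))$ and consider, over trajectories, the problem
$$\operatorname{Min}\ J(w):=\int_0^T\ell(u,y)\,dt+\phi(\eta);\qquad g(u(t))\le0\ \text{ a.e.};\qquad \Phi(\eta)\in K, \tag{P}$$
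where $K:=\{0\}^{r_1}\times\mathbb R_-^{r-r_1}$. All data are $C^3$, $f$ is Lipschitz, and $g$ has finitely many components.

We fix a feasible trajectory $\bar w$. Discarding the inactive initial-final constraints, we assume that $\Phi(\bar\eta)=0$. We call $\bar w$ a *weak minimum* if $J(w)\ge J(\bar w)$ for all feasible $w$ with $\|w-\bar w\|_\infty$ small. Set
$$H(u,y,p):=\ell(u,y)+pf(u,y),\qquad \Phi^\mu:=\phi+\mu\Phi,\qquad J^\mu:=J+\mu\Phi.$$
Derivatives written without arguments are evaluated along $\bar w$ and the costate $\bar p$ below. Pointwise statements hold for a.a. $t$. Selections are taken measurable, which is possible by [14, Ch. 14]. The letter $C$ denotes constants that do not depend on $t$ or on the small parameters.

Three hypotheses are in force throughout. The first is uniform positive independence.

**(H1)** There exist $\beta>0$ and $d\in L^\infty(0,T;\mathbb R^m)$ such that $g_i(\bar u(t))+g_i'(\bar u(t))d(t)\le-\beta$ for all $i$.

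**(H2)** There exist $\bar\mu\in\mathbb R^{r*}$, with $\bar\mu_i\ge0$ for $i>r_1$, a costate $\bar p$ satisfying $-\dot{\bar p}=H_y$ and $(-\bar p(0),\bar p(T))=(\Phi^{\bar\mu})'(\bar\eta)$, and $c,R>0$, such that
$$h_t(u):=H(u,\bar y(t),\bar p(t))-H(\bar u(t),\bar y(t),\bar p(t))\ge c|u-\bar u(t)|^2 \tag{1}$$
for all $u$ in $U_t:=\{u;\ g(u)\le0,\ |u-\bar u(t)|\le R\}$.

We denote by $\mathcal F_R$ the set of feasible trajectories with $u(t)\in U_t$ a.e. Small values of $R$ correspond to weak minima. If (H2) holds for every $R$, our sufficient conditions give bounded strong minima in the sense of [3].

Let $I_t:=\{i;\ g_i(\bar u(t))=0\}$. By (H1) and (1), the set
$$\Lambda_t:=\{\lambda\ge0;\ \lambda g(\bar u(t))=0,\ H_u+\lambda g'=0\}$$
is nonempty. Multiplying its last equation by $d(t)$ shows that it is bounded uniformly in $t$. Let $\Theta$ be the set of times at which $\lambda g''$ is the same for all $\lambda\in\Lambda_t$.

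For $e=(v,z_0)$ in $E:=L^2(0,T;\mathbb R^m)\times\mathbb R^n$, let $z=z[e]$ solve $\dot z=f_uv+f_yz$, $z(0)=z_0$. Set
$$\zeta:=(z(0),z(T)),\qquad Ge:=\Phi'(\bar\eta)\zeta,\qquad \|e\|_1:=\|v\|_1+|z_0|.$$

**(H3)** $G$ maps onto $\mathbb R^r$ the space of those $(v,z_0)$ for which $v$ is bounded, vanishes outside $\Theta$, and satisfies $g_i'v(t)=0$ for $i\in I_t$.

Note that $\Theta$ has full measure if $g$ is affine, or if the active gradients are linearly independent for a.a. $t$. Also, (H3) holds if $\Phi$ only prescribes components of $y(0)$.

Define the local critical cone and the local second variation by
$$C_t:=\{v;\ H_uv\le0,\ g_i'v\le0,\ i\in I_t\},\qquad Q_t(v):=\tfrac12\max_{\lambda\in\Lambda_t}(H_{uu}+\lambda g'')(v,v).$$
We have $H_uv=0$ on $C_t$. With $K_+:=K\cap\bar\mu^\perp$, the critical cone is
$$\mathcal C:=\{e\in E;\ v(t)\in C_t\text{ a.e.},\ Ge\in K_+\}.$$
The second variation is $\Omega(e):=\int_0^TQ_t(v)\,dt+\mathcal B(e)$, where
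$$\mathcal B(e):=\int_0^T\big[H_{uy}(v,z)+\tfrac12H_{yy}(z,z)\big]dt+\tfrac12(\Phi^{\bar\mu})''(\zeta,\zeta).$$
The quadratic form $\mathcal B$ is sequentially weakly continuous. We shall refer to the condition
$$\Omega(e)\ge0\quad\text{for all }e\in\mathcal C. \tag{2}$$

### 2.2. Hoffman constants and gauges

We fix a measurable function $\kappa_t\in[1,\infty)$ with the following two properties.

(a) $g_i(\bar u(t))\le-1/\kappa_t$ for $i\notin I_t$.

(b) Whenever the system $H_uv\le\alpha_0$, $g_i'v\le\alpha_i$ $(i\in I_t)$ is consistent, the distance from any point to its solution set is at most $\kappa_t$ times the sum of the violations at that point.

Such a function exists by Hoffman's lemma [9]. In (b) one may take the largest inverse of the least singular value of a linearly independent set of rows.

Truncating the variations in (H3), we find $L>0$ and $e^j=(v^j,z_0^j)$, $j=1,\dots,r$, in the space described there, such that the $Ge^j$ form the canonical basis of $\mathbb R^r$ and the $v^j$ vanish outside
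$$\Sigma:=\{t\in\Theta;\ \kappa_t\le L\}.$$
For $\theta\in\mathbb R^r$ we write $e^\theta=(v^\theta,z_0^\theta):=\sum_j\theta_je^j$. Then $Ge^\theta=\theta$ and $\pm v^\theta(t)\in C_t$.

**Remark 2.1.** By [3, Thm. 5.2], a weak minimum satisfies (2) under the qualification conditions (61) and (80) of that paper. Both hold here. Condition (80) follows from the properties of the $e^j$, with $\varepsilon_R<1/L$. For (61), take a small positive multiple of $(d,0)+e^\theta$, with $\theta$ chosen so that $G((d,0)+e^\theta)$ has its first $r_1$ components zero and the others negative.

**Definition 2.2.** A *gauge* is a nondecreasing function $\gamma:(0,\infty)\to(0,\infty)$, with $\gamma(0+)=0$, such that $s^{-\omega}\gamma(s)$ is nonincreasing for some $\omega\in(0,1)$, and
$$\operatorname{meas}\{t;\ s\kappa_t>1\}\le C\gamma(s)\quad\text{for all }s>0.$$

A gauge always exists, for instance $\gamma(s)=\int_0^T\min(1,s\kappa_t)^{1/2}dt$. For any gauge, $s=o(\gamma(s))$ as $s\downarrow0$, and $\gamma(s')/\gamma(s)\to1$ when $s'/s\to1$. Moreover, for $\varepsilon\in(0,1]$,
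$$\operatorname{meas}\{s\kappa_t>\varepsilon\}\le C\varepsilon^{-\omega}\gamma(s),\qquad \int_{\{s\kappa_t\le\varepsilon\}}s\kappa_t\,dt\le C\varepsilon^{1-\omega}\gamma(s). \tag{3}$$
The second inequality is obtained by integrating the first with respect to $\varepsilon$. From now on $\gamma$ is a fixed gauge.

### 2.3. Expansion of the cost

**Lemma 2.3.** *Let $w$ be a trajectory with $u(t)\in U_t$ a.e.*

(i) *If $w$ is feasible and $\|y-\bar y\|_\infty\le1$, then*
$$\tfrac12\int_0^Th_t(u)\,dt+|\bar\mu\Phi(\eta)|\le J(w)-J(\bar w)+C\|y-\bar y\|_\infty^2. \tag{4}$$

(ii) *Let $s\in(0,1]$, and let $e:=s^{-1}(u-\bar u,\,y(0)-\bar y(0))$ remain in a bounded subset of $E$. Then $\|y-\bar y-sz[e]\|_\infty=O(s^2)$, $\Phi(\eta)=sGe+O(s^2)$, and*
$$J^{\bar\mu}(w)-J(\bar w)=\int_0^Th_t(u)\,dt+s^2\mathcal B(e)+O(s^3). \tag{5}$$

**Proof.** Write $\delta u=u-\bar u$, and similarly $\delta y$, $\delta\eta$. An integration by parts gives
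$$J^{\bar\mu}(w)-J(\bar w)=\int_0^T[H(w,\bar p)-H(\bar w,\bar p)-H_y\delta y]\,dt+\tfrac12(\Phi^{\bar\mu})''(\delta\eta,\delta\eta)+O(|\delta\eta|^3).$$
The integrand equals
$$h_t(u)+H_{uy}(\delta u,\delta y)+\tfrac12H_{yy}(\delta y,\delta y)+O(|\delta u|^2|\delta y|+|\delta y|^3).$$
For (i), the terms after $h_t(u)$ are $O(|\delta u||\delta y|+|\delta y|^2)$. We use Young's inequality, (1), and $\bar\mu\Phi(\eta)\le0$. For (ii), Gronwall's lemma gives first $\|\delta y\|_\infty=O(s)$ and then $\|\delta y-sz[e]\|_\infty=O(s^2)$. The other assertions follow by substitution. □

The next lemma allows us to modify a variation at a cost that is small compared with the $L^1$ norm of the modification.

**Lemma 2.4.** *If $e_k$ and $e_k'$ converge weakly to $e^*$ in $E$, then*
$$\mathcal B(e_k-e^*)-\mathcal B(e_k'-e^*)=o(\|e_k-e_k'\|_1).$$

**Proof.** The difference is the value of the bilinear form of $\mathcal B$ at $e_k+e_k'-2e^*\rightharpoonup0$ and $e_k-e_k'$. The state $z[e_k+e_k'-2e^*]$ tends uniformly to zero, which settles all terms containing it. The remaining term is
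$$\tfrac12\int_0^T H_{uy}\big(v_k+v_k'-2v^*,\,z[e_k-e_k']\big)dt.$$
The functions $z[e_k-e_k']/\|e_k-e_k'\|_1$ are bounded in $W^{1,1}$, hence relatively compact in $L^2$. The conclusion follows. □

## 3. The Hamiltonian and its second-order model

### 3.1. Pointwise comparison

Let $P_t$ denote the Euclidean projection on $C_t$.

**Lemma 3.1.** (i) *For each $M>0$ there exist $C>0$ and $\varepsilon_0\in(0,1]$ with the following property. If $s\kappa_t\le\varepsilon_0$, $v\in C_t$ and $|v|\le M$, then there is $a$ such that $\bar u(t)+sa\in U_t$ and*
$$|a-v|\le Cs\kappa_t,\qquad s^{-2}h_t(\bar u(t)+sa)\le Q_t(v)+Cs\kappa_t. \tag{6}$$

(ii) *If $s>0$, $\bar u(t)+sa\in U_t$ and $F:=s^{-2}h_t(\bar u(t)+sa)$, then*
$$|a-P_ta|\le Cs\kappa_tF,\qquad Q_t(P_ta)\le(1+Cs\kappa_t|a|)F. \tag{7}$$

**Proof.** (i) Consider the linear program
$$\min\{H_ux;\ g_i'x\le-g_i''(v,v),\ i\in I_t\}.$$
It is feasible by (H1). By duality its value is $\max_{\lambda\in\Lambda_t}\lambda g''(v,v)$. Its solution set is given by a system as in (b) with bounded right-hand side, so it has a solution with $|x|\le C\kappa_t$.

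Set $u^0:=\bar u(t)+sv+\frac12s^2x$. For $s\kappa_t\le1$, Taylor's formula gives $|u^0-\bar u(t)|\le Cs$ and
$$g_i(u^0)\le Cs^3\kappa_t\quad(i\in I_t),\qquad h_t(u^0)=s^2Q_t(v)+O(s^3\kappa_t).$$
Let $u:=u^0+C_1s^3\kappa_td(t)$. If $C_1$ is large and $\varepsilon_0$ is small, then $g_i(u)\le0$ for $i\in I_t$ by (H1), and $g_i(u)\le-1/\kappa_t+Cs\le0$ for $i\notin I_t$. Then $a:=(u-\bar u(t))/s$ has the required properties.

(ii) By (1), $c|a|^2\le F$. Taylor's formula therefore gives $H_ua\le CsF$ and $g_i'a\le CsF$ for $i\in I_t$, and (b) yields the first inequality. For $\lambda\in\Lambda_t$ we have
$$F\ge F+s^{-2}\lambda g(\bar u(t)+sa)\ge\tfrac12(H_{uu}+\lambda g'')(a,a)-Cs|a|^3.$$
Since $|P_ta|\le|a|$, replacing $a$ by $P_ta$ in the quadratic term changes it by at most $C|a||a-P_ta|$. Maximizing over $\lambda$ gives the second inequality. □

Letting $s\downarrow0$ in (6), we obtain $Q_t(v)\ge c|v|^2$ on $C_t$. For $b\in\mathbb R^{m*}$ define
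$$\psi_t(b):=\min_{u\in U_t}\,[h_t(u)+b(u-\bar u(t))],\qquad \psi_t^0(b):=\min_{v\in C_t}\,[Q_t(v)+bv],$$
and let $S_t(b)$ be the solution set of the second problem. We call
$$\rho_t(s,b):=s^{-2}\psi_t(sb)-\psi_t^0(b) \tag{8}$$
the *defect* of the Hamiltonian.

Elements of $S_t(b)$ have norm at most $|b|/c$. A minimizer $u$ in $\psi_t(sb)$ satisfies $|u-\bar u(t)|\le s|b|/c$ and $h_t(u)\le s^2|b|^2/c$. In particular, for small $s$ the defect does not depend on $R$. Applying Lemma 3.1 to these minimizers, we get, for bounded $b$,
$$|\rho_t(s,b)|\le C\min(1,s\kappa_t). \tag{9}$$

### 3.2. Jacobi fields

**Definition 3.2.** A *Jacobi field* is a triple $\xi=(e^*,q,\nu)$, where $e^*=(v^*,z_0^*)\in\mathcal C$, $q$ is absolutely continuous and $\nu\in\mathbb R^{r*}$, such that, with $z^*=z[e^*]$ and $\zeta^*=(z^*(0),z^*(T))$,
$$\begin{aligned}
&-\dot q=qf_y+H_{uy}(v^*,\cdot)+H_{yy}(z^*,\cdot),\\
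&(-q(0),q(T))=(\Phi^{\bar\mu})''(\zeta^*,\cdot)+\nu\Phi',\\
&\nu Ge^*=0,\qquad \nu\pi\le0\ \text{ for all }\pi\in K_+,\\
&v^*(t)\in\operatorname{conv}S_t(b(t)),\quad\text{where } b:=qf_u+H_{uy}(\cdot,z^*).
\end{aligned}\tag{10}$$
We denote by $\mathcal J$ the set of Jacobi fields with $\|z^*\|_\infty=1$.

The functions $b$ and $v^*$ are bounded. The convex hull is needed because $Q_t$ may be nonconvex on $C_t$.

Let $\hat Q_t$ be the square of the Minkowski functional of the compact set $\operatorname{conv}\{v\in C_t;\ Q_t(v)\le1\}$. It is convex and lower semicontinuous, equals $+\infty$ outside $C_t$, and satisfies $\hat Q_t\le Q_t$ on $C_t$. By Carathéodory's theorem, each $v\in C_t$ is a convex combination of $m+1$ points $v_j\in C_t$ with $Q_t(v_j)\le\hat Q_t(v)$. Consequently $\hat Q_t(v)+bv$ has minimum value $\psi_t^0(b)$, attained exactly on $\operatorname{conv}S_t(b)$. We write $\hat\Omega$ for $\Omega$ with $\hat Q_t$ in place of $Q_t$.

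We shall use the standard chattering principle: a measurable convex combination of finitely many $L^2$ functions is the weak limit of functions that take, at each time, the value of one of them.

**Lemma 3.3.** *Assume (2). Every $e^*\in\mathcal C$ with $\hat\Omega(e^*)\le0$ is the first component of a Jacobi field.*

**Proof.** Let $e=(v,z_0)\in\mathcal C$. By chattering there exist $v_k\rightharpoonup v$ with $v_k(t)\in C_t$ and $Q_t(v_k(t))\le\hat Q_t(v(t))$. Put $\theta_k:=G(v-v_k,0)$, which tends to zero. Then $(v_k,z_0)+e^{\theta_k}\in\mathcal C$, and passing to the limit in (2) gives $\hat\Omega(e)\ge0$.

Thus $e^*$ minimizes $\hat\Omega$ on the convex set $\mathcal C$. It therefore also minimizes the convex function $\int_0^T\hat Q_t(v)dt+\mathcal B'(e^*)e$ on $\mathcal C$. Replace the constraint $Ge\in K_+$ by $Ge+\pi\in K_+$. The optimal value is convex in $\pi$, finite at $0$, and less than $+\infty$ everywhere thanks to the $e^\theta$. So it has a subgradient $\nu$ at $0$. This $\nu$ satisfies the third line of (10), and $e^*$ minimizes
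$$\int_0^T\hat Q_t(v)\,dt+\mathcal B'(e^*)e+\nu Ge$$
over $E$. Define $q$ by the differential equation and the final condition in (10). Integration by parts gives
$$\mathcal B'(e^*)e+\nu Ge=\int_0^Tbv\,dt+\big(q(0)+[(\Phi^{\bar\mu})''(\zeta^*,\cdot)+\nu\Phi']_{y_0}\big)z_0. \tag{11}$$
Minimizing in $z_0$ gives the initial condition for $q$. Minimizing pointwise in $v$ gives the last line of (10). □

With a Jacobi field we associate the two excess functions
$$\begin{aligned}
X_t(s,a)&:=s^{-2}h_t(\bar u(t)+sa)+b(t)a-\psi_t^0(b(t)),\\
Y_t(v)&:=Q_t(v)+b(t)v-\psi_t^0(b(t)).
\end{aligned}$$
The minimum of $X_t(s,\cdot)$, subject to $\bar u(t)+sa\in U_t$, is $\rho_t(s,b(t))$. The function $Y_t$ vanishes on $S_t(b(t))$.

**Lemma 3.4.** *Let $\xi$ be a Jacobi field. For all $e=(v,z_0)\in E$,*
$$\Omega(e)=\int_0^TY_t(v)\,dt+\mathcal B(e-e^*)-\nu Ge. \tag{12}$$
*In the situation of Lemma 2.3(ii), with $e=(a,z_0)$,*
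$$s^{-2}\big(J^{\bar\mu}(w)-J(\bar w)\big)=\int_0^TX_t(s,a)\,dt+\mathcal B(e-e^*)-\nu Ge+O(s). \tag{13}$$
*Finally, for $t\in\Sigma$, let $A_t:=H_{uu}+\lambda g''$ with $\lambda\in\Lambda_t$. For all $v\in C_t$ and $v^\circ\in\operatorname{conv}S_t(b(t))$,*
$$Y_t(v+v^\theta(t))=Y_t(v)+A_t(v-v^\circ,v^\theta(t))+\tfrac12A_t(v^\theta(t),v^\theta(t)). \tag{14}$$

**Proof.** Identity (11) holds, and its last term vanishes. Taking $e=e^*$ gives $\int_0^T bv^*dt=2\mathcal B(e^*)$. Since $\hat Q_t$ is positively homogeneous of degree two, $\psi_t^0(b)=\frac12bv^*$. Hence $\int_0^T\psi_t^0(b)dt=\mathcal B(e^*)$. Expanding $\mathcal B$ at $e^*$ and using (11) again, we obtain
$$\mathcal B(e)=\int_0^T[bv-\psi_t^0(b)]\,dt+\mathcal B(e-e^*)-\nu Ge.$$
This proves (12) and, with (5), also (13).

For $t\in\Sigma$ we have $Q_t(v)=\frac12A_t(v,v)$, and $C_t$ is invariant under translation by $\pm v^\theta(t)$. Therefore $A_t(v^\circ,v^\theta)+bv^\theta=0$ for $v^\circ\in S_t(b)$, and by linearity on the convex hull. This gives (14). □

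## 4. Growth of fractional order

The aim of this section is Theorem 4.3, which identifies the growth constant
$$\alpha_\gamma:=\liminf\frac{J(w)-J(\bar w)}{s^2\gamma(s)},\qquad w\in\mathcal F_R,\quad 0<s:=\|y-\bar y\|_\infty\to0.$$
For $\xi\in\mathcal J$ we set
$$\Gamma(\xi):=\liminf_{s\downarrow0}\frac1{\gamma(s)}\int_0^T\rho_t(s,b(t))\,dt. \tag{15}$$
This number is finite by (3) and (9).

### 4.1. Estimate from below

**Lemma 4.1.** *Assume (2). Let $w_k\in\mathcal F_R$ be such that $0<s_k:=\|y_k-\bar y\|_\infty\to0$ and $J(w_k)\le J(\bar w)+o(s_k^2)$. Then there exists $\xi\in\mathcal J$ such that, along a subsequence,*
$$s_k^{-2}\big(J(w_k)-J(\bar w)\big)\ge\int_0^T\rho_t(s_k,b(t))\,dt-o(\gamma(s_k)).$$

**Proof.** a) We first construct $\xi$. Set
$$e_k=(a_k,z_{k0}):=s_k^{-1}(u_k-\bar u,\,y_k(0)-\bar y(0)),\qquad F_k(t):=s_k^{-2}h_t(u_k(t)).$$
By (4), $F_k$ is bounded in $L^1$, $e_k$ is bounded in $E$, and $\bar\mu\Phi(\eta_k)=O(s_k^2)$. So $\Phi(\eta_k)$ is at distance $O(s_k^2)$ from $K_+$, and
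$$Ge_k=\pi_k+O(s_k)\quad\text{with }\pi_k\in K_+.$$
Along a subsequence $e_k\rightharpoonup e^*$. Then $\|z[e^*]\|_\infty=1$ and $Ge^*\in K_+$.

Let $\tilde v_k:=P_ta_k$ where both $\kappa_t$ and $|a_k|$ are at most $s_k^{-1/4}$, and $\tilde v_k:=0$ elsewhere. The latter set has measure tending to zero. By (7), $\|\tilde v_k-a_k\|_1\to0$ and $Q_t(\tilde v_k)\le(1+Cs_k^{1/2})F_k$. Since $|\tilde v_k|\le|a_k|$, we have $\tilde v_k\rightharpoonup v^*$. Weak lower semicontinuity and (5) give $v^*(t)\in C_t$ and
$$\hat\Omega(e^*)\le\liminf_k\Big(\int_0^TF_k\,dt+\mathcal B(e_k)\Big)\le0.$$
Lemma 3.3 provides $\xi\in\mathcal J$.

b) We next control the large deviations. Write $X_k:=X_t(s_k,a_k(t))$ and $\rho_k:=\rho_t(s_k,b(t))$. As $J(w_k)\ge J^{\bar\mu}(w_k)$, (13) gives
$$s_k^{-2}\big(J(w_k)-J(\bar w)\big)\ge\int_0^TX_k\,dt+\mathcal B(e_k-e^*)-\nu\pi_k+O(s_k). \tag{16}$$
Since $\nu\pi_k\le0$, it follows that $\limsup_k\int_0^T X_kdt\le0$.

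We have $X_k\ge\rho_k$. Since $\psi_t\le0$, we also have $X_k-\rho_k\ge F_k-\|b\|_\infty(F_k/c)^{1/2}$. So there exists $M\ge1$ such that
$$X_k\ge\rho_k+\tfrac12F_k\quad\text{on }D_k:=\{F_k>M\}. \tag{17}$$
As $\int_0^T\rho_kdt\to0$, we deduce that $\delta_k:=\int_{D_k}F_k\,dt\to0$.

c) Fix $\varepsilon\in(0,1]$ and let $B_k:=\{s_k\kappa_t>\varepsilon\}$. On $B_k\cup D_k$, take $v_k(t)\in S_t(b(t))$, so that $Y_t(v_k)=0$. Elsewhere take $v_k:=P_ta_k$. There, (7) and (9) give
$$|a_k-v_k|\le Cs_k\kappa_t,\qquad X_k-Y_t(v_k)\ge\rho_k-Cs_k\kappa_t.$$
With (3) and (17) we obtain
$$\int_0^T[X_k-Y_t(v_k)]\,dt\ge\int_0^T\rho_k\,dt+\tfrac12\delta_k-C\varepsilon^{1-\omega}\gamma(s_k). \tag{18}$$
The difference $|a_k-v_k|$ is bounded on $B_k\setminus D_k$, and is at most $CF_k$ on $D_k$. Hence
$$\|a_k-v_k\|_1\le C\Delta_k,\qquad \Delta_k:=\delta_k+\varepsilon^{-\omega}\gamma(s_k)\to0.$$
The $v_k$ are uniformly bounded, so $v_k\rightharpoonup v^*$.

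d) Let $\theta_k:=\pi_k-G(v_k,z_{k0})=O(\Delta_k)$ and $e_k':=(v_k,z_{k0})+e^{\theta_k}$. Then $e_k'\in\mathcal C$, $Ge_k'=\pi_k$ and $e_k'\rightharpoonup e^*$. By (14) with $v^\circ=v^*(t)$, and since $v_k\rightharpoonup v^*$,
$$\int_0^TY_t(v_k+v^{\theta_k})\,dt=\int_0^TY_t(v_k)\,dt+o(\Delta_k).$$
By (2), (12) and Lemma 2.4,
$$0\le\Omega(e_k')=\int_0^TY_t(v_k)\,dt+\mathcal B(e_k-e^*)-\nu\pi_k+o(\Delta_k).$$
Subtract this inequality from (16) and use (18). The term $\frac12\delta_k$ absorbs $o(\delta_k)$, so that
$$\liminf_k\frac1{\gamma(s_k)}\Big[s_k^{-2}\big(J(w_k)-J(\bar w)\big)-\int_0^T\rho_k\,dt\Big]\ge-C\varepsilon^{1-\omega}.$$
Neither $C$ nor the subsequence depends on $\varepsilon$. Letting $\varepsilon\downarrow0$ ends the proof. □

### 4.2. Estimate from above

**Lemma 4.2.** *Let $\xi\in\mathcal J$ and $s_k\downarrow0$. For each small $\varepsilon>0$ there exist, for large $k$, trajectories $w_k\in\mathcal F_R$ such that $\|w_k-\bar w\|_\infty=O(s_k)$, $\|y_k-\bar y\|_\infty/s_k\to1$, and*
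$$s_k^{-2}\big(J(w_k)-J(\bar w)\big)\le\int_0^T\rho_t(s_k,b(t))\,dt+C\varepsilon^{1-\omega}\gamma(s_k)+o(\gamma(s_k)), \tag{19}$$
*where $C$ does not depend on $\varepsilon$.*

**Proof.** Write $\gamma_k:=\gamma(s_k)$. Let $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is given by Lemma 3.1 for $M=1+\|b\|_\infty/c$.

a) By chattering there exist $v_k\rightharpoonup v^*$ with $v_k(t)\in S_t(b(t))$. Extracting a subsequence of the $v_k$, we may assume that $e_k':=(v_k,z_0^*)$ satisfies
$$|\mathcal B(e_k'-e^*)|+|G(e_k'-e^*)|\le s_k.$$
On $B_k:=\{s_k\kappa_t>\varepsilon\}$, let $\bar u+s_ka_k^0$ be a minimizer in $\psi_t(s_kb(t))$. Elsewhere, let $a_k^0$ be associated with $v_k$ by Lemma 3.1(i). By (3), $\|a_k^0-v_k\|_1=O(\gamma_k)$. Hence
$$\theta_k:=Ge^*-G(a_k^0,z_0^*)=O(\gamma_k).$$

For large $k$, the set $\Sigma$ does not meet $B_k$. On $\Sigma$, let $a_k$ be associated with $v_k+v^{\theta_k}$ by Lemma 3.1(i). Outside $\Sigma$, let $a_k:=a_k^0$. Since $\kappa_t\le L$ on $\Sigma$, we have $a_k=a_k^0+v^{\theta_k}+O(s_k)$ uniformly. So $e_k:=(a_k,z_0^*+z_0^{\theta_k})$ is uniformly bounded and satisfies
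$$Ge_k=Ge^*+O(s_k),\qquad \|e_k-e_k'\|_1=O(\gamma_k),\qquad e_k\rightharpoonup e^*.$$
In particular $\nu Ge_k=O(s_k)$, and $\mathcal B(e_k-e^*)=o(\gamma_k)$ by Lemma 2.4.

On $B_k$ we have $X_t(s_k,a_k)=\rho_t(s_k,b)$. Elsewhere, (6), (9) and (14) with $v=v^\circ=v_k(t)$ give
$$X_t(s_k,a_k)\le\rho_t(s_k,b)+Cs_k\kappa_t+O(\gamma_k^2).$$
Let $\tilde w_k$ be the trajectory with control $\tilde u_k:=\bar u+s_ka_k$ and initial state $\bar y(0)+s_k(z_0^*+z_0^{\theta_k})$. By (3) and (13), inequality (19) holds with $J^{\bar\mu}(\tilde w_k)$ in place of $J(w_k)$.

b) It remains to satisfy the initial-final constraints exactly. For $|\theta|\le s_k^{3/2}$, let $w_k^\theta$ be the trajectory with control and initial state
$$\tilde u_k+v^\theta+C_1s_k|\theta|\,\mathbf 1_\Sigma\,d,\qquad \tilde y_k(0)+z_0^\theta.$$
Let $t\in\Sigma$. For $i\in I_t$, adding $v^\theta$ changes $g_i$ by $O(s_k|\theta|)$, and by (H1) the last term compensates this if $C_1$ is large. For $i\notin I_t$, the value of $g_i$ is at most $-1/L+O(s_k)$. So the control takes its values in $U_t$ for large $k$.

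By Lemma 2.3(ii), uniformly in $\theta$,
$$\Phi(\eta_k^\theta)=s_kGe^*+\theta+O(s_k^2).$$
Brouwer's theorem, applied to $\theta\mapsto\theta+s_kGe^*-\Phi(\eta_k^\theta)$, gives $\theta=O(s_k^2)$ such that $\Phi(\eta_k^\theta)=s_kGe^*\in K_+$. For this $\theta$, the trajectory $w_k:=w_k^\theta$ is feasible and $J(w_k)=J^{\bar\mu}(w_k)$.

Since $H_uv^\theta=0$, the correction changes $h_t$ by $O(s_k|\theta|)=O(s_k^3)$. It changes the rescaled variation by $O(s_k)$. By (5), $J^{\bar\mu}(w_k)=J^{\bar\mu}(\tilde w_k)+O(s_k^3)$, and (19) follows. Finally, $(y_k-\bar y)/s_k\to z^*$ uniformly. □

### 4.3. No-gap conditions

Set $\|w\|:=\|u\|_2+\|y\|_\infty$. We say that $\bar w$ has *growth of order $s^2\gamma(s)$* if there exists $\alpha>0$ such that
$$J(w)\ge J(\bar w)+\alpha\|w-\bar w\|^2\gamma(\|w-\bar w\|) \tag{20}$$
for all $w\in\mathcal F_R\setminus\{\bar w\}$ with $\|y-\bar y\|_\infty$ small enough. *Quadratic growth* is the same property with $1$ in place of $\gamma$.

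**Theorem 4.3.** *Assume (H1)–(H3) and (2), and let $\gamma$ be a gauge. If $\mathcal J$ is empty, then quadratic growth holds. Otherwise*
$$\alpha_\gamma=\min_{\xi\in\mathcal J}\Gamma(\xi),$$
*and the minimum is attained.*

**Proof.** By (1) and (4), there exist $M,c'>0$ such that $J(w)-J(\bar w)\ge c'\|w-\bar w\|^2$ whenever $w\in\mathcal F_R$, $\|y-\bar y\|_\infty\le1$ and $\|u-\bar u\|_2\ge M\|y-\bar y\|_\infty$. For the other elements of $\mathcal F_R$, the quantities $\|w-\bar w\|$ and $\|y-\bar y\|_\infty$ are comparable. So if quadratic growth fails, there is a sequence as in Lemma 4.1, and $\mathcal J\ne\emptyset$.

Let $\xi\in\mathcal J$. Apply Lemma 4.2 to a sequence $s_k$ realizing the lower limit in (15), and let $\varepsilon\downarrow0$. This gives $\alpha_\gamma\le\Gamma(\xi)<+\infty$. A sequence realizing $\alpha_\gamma$ then satisfies the hypotheses of Lemma 4.1. That lemma provides $\xi\in\mathcal J$ with $\Gamma(\xi)\le\alpha_\gamma$. □

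**Corollary 4.4.** *Assume (H1)–(H3), and let $\gamma$ be a gauge.*

(i) *If $\bar w$ is a weak minimum, then (2) holds and $\Gamma\ge0$ on $\mathcal J$.*

(ii) *Growth of order $s^2\gamma(s)$ holds iff (2) holds and $\Gamma>0$ on $\mathcal J$.*

(iii) *If $\operatorname{meas}\{s\kappa_t>1\}=o(\gamma(s))$, then growth of order $s^2\gamma(s)$ implies quadratic growth.*

**Proof.** Point (i) follows from Remark 2.1 and Lemma 4.2.

For (ii), inequality (20) implies that $\bar w$ is a weak minimum and that $\alpha_\gamma>0$. Conversely, $\alpha_\gamma>0$ implies (20), by the alternative at the beginning of the previous proof and because $\gamma(Ms)\le M\gamma(s)$ for $M\ge1$. We conclude with Theorem 4.3.

In (iii), dominated convergence and (3) give
$$\int_0^T\min(1,s\kappa_t)\,dt=\int_0^1\operatorname{meas}\{s\kappa_t>\varepsilon\}\,d\varepsilon=o(\gamma(s)).$$
So $\Gamma=0$ on $\mathcal J$ by (9), and (ii) forces $\mathcal J=\emptyset$. □

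## 5. Junction terms

### 5.1. Tangential junctions and loss of rank

We now evaluate $\Gamma$ when $\kappa_t$ blows up at finitely many times. Let $t$ tend to such a time $\tau$ from one side, and set $x:=|t-\tau|$. We assume that $\bar u(t)$ has a limit $u_\tau$, and that some $\lambda(t)\in\Lambda_t$ has a limit $\lambda$. Let $I$ be the set of constraints active at $u_\tau$, and let $A$ be the limit of $H_{uu}+\lambda(t)g''$. In this subsection, $g'$ and $g''$ without argument are evaluated at $u_\tau$. We consider three situations, with an exponent $N$ and a constant $c_0>0$.

**(T+)** *Tangential contact.* The matrix $g_I'$ is onto, one index of $I$, say $1$, satisfies $g_1(\bar u(t))\sim-c_0x^N$, and $\lambda_i>0$ for $i\in I\setminus\{1\}$.

**(T−)** *Vanishing multiplier.* The same holds, with $\lambda_1(t)\sim c_0x^N$ in place of the condition on $g_1$.

**(D)** *Loss of rank.* We have $\lambda_i>0$ for all $i\in I$, and $g_I'$ has rank $|I|-1$. There are row vectors $\vartheta(t)\to\vartheta\ne0$ such that $x^{-N}\vartheta(t)g_I'(\bar u(t))$ has a limit $D$ that does not vanish on $\operatorname{Ker}g_I'$.

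In cases (T±), let $V:=\operatorname{Ker}g'_{I\setminus\{1\}}$. We shall see that $A$ is positive definite on $V$. Let $v_b$ minimize $\frac12A(v,v)+bv$ on $V$, and set
$$\chi_b:=g_1'v_b,\qquad m_1:=\max\{(g_1'v)^2;\ v\in V,\ A(v,v)\le1\},\qquad c_N:=\frac{N^2}{(N+1)(2N+1)}.$$
The *junction term* is, for (T+) and (T−) respectively,
$$\mathcal G(b):=\frac{c_N\,(\chi_b)_+^{2+1/N}}{m_1\,c_0^{1/N}},\qquad\qquad \mathcal G(b):=-\frac{c_N\,(-\chi_b)_+^{2+1/N}}{m_1\,(m_1c_0)^{1/N}}. \tag{21}$$

In case (D), let $V:=\operatorname{Ker}g_I'$. Since $\vartheta g_I'=0$, (H1) implies that $\vartheta$ has components of both signs. Hence
$$\Pi(Z):=\min\{\lambda_I\varsigma;\ \varsigma\in\mathbb R_+^{I},\ \vartheta\varsigma=-Z\}$$
is finite, and positive for $Z\neq0$. The junction term is $\mathcal G(b):=\int_0^\infty\varrho(\sigma,b)\,d\sigma$, where
$$\begin{aligned}\varrho(\sigma,b):={}&\min_{v\in V}\Big[\tfrac12A(v,v)+bv+\Pi\big(\sigma^NDv+\tfrac12\vartheta g_I''(v,v)\big)\Big]\\&-\min_{v\in V,\ Dv=0}\Big[\tfrac12A(v,v)+bv\Big].\end{aligned} \tag{22}$$

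**Theorem 5.1.** *Assume (H1)–(H3), and let $N>1$. Suppose that $\kappa_t$ is bounded outside every neighborhood of a finite set of times. Suppose that on each side of each of them, either (T+), (T−) or (D) holds with exponent $N$, or $\kappa_t=O(x^{-N'})$ for some $N'<N$. Then, for a suitable choice of $\kappa_t$, the function $\gamma(s)=s^{1/N}$ is a gauge, and*
$$\Gamma(\xi)=\sum\mathcal G(b(\tau\pm))\qquad\text{for all }\xi\in\mathcal J.$$
*The sum extends over the sides of type (T+), (T−) or (D).*

**Proof.** a) We show that one can take $\kappa_t=O(x^{-N})$. For $t$ near $\tau$, all constraints in $I_t$ have positive multipliers. Let $\lambda_{\min}$ be the least of them. In the variables $\varsigma_i=g_i'(\bar u(t))v$, the system in (b) of Section 2.2 reads
$$\varsigma_i\le\alpha_i\quad(i\in I_t),\qquad -\lambda(t)\varsigma\le\alpha_0.$$
If it is consistent, then $\varsigma_i=\alpha_i$ is a solution. Given $\varsigma$, replace each $\varsigma_i$ by $\min(\varsigma_i,\alpha_i)$, and then move towards this solution until the last inequality holds. The total displacement is at most $C(1+1/\lambda_{\min})$ times the sum of the violations. The Hoffman constant is at most this factor times the norm of a right inverse of $g'_{I_t}(\bar u(t))$.

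In case (T+), both quantities are bounded and the slack is of order $x^N$. In case (T−), the right inverse is bounded and $\lambda_{\min}$ is of order $x^N$. In case (D), choose $i_0$ with $\vartheta_{i_0}\ne0$, and replace the row $i_0$ of $g_I'(\bar u(t))$ by $x^{-N}\vartheta(t)g_I'(\bar u(t))$. The new matrix tends to a matrix of full row rank. So $g_I'(\bar u(t))$ has a right inverse of norm $O(x^{-N})$, and its kernel tends to $V\cap\operatorname{Ker}D$. Thus $s^{1/N}$ is a gauge.

b) By (9), the times away from the junctions contribute $O(s)$ to the integral in (15). Near $\tau$, substitute $x=\sigma s^{1/N}$. Then $|\rho_t|\le C\min(1,\sigma^{-N})$, which is integrable in $\sigma$. It therefore suffices to find the limit of $\rho_t(s,b(t))$ for fixed $\sigma>0$. This limit is zero on a side where $\kappa_t=O(x^{-N'})$.

On the other sides, $b(t)$ has a limit $b$, and $C_t=\operatorname{Ker}g'_{I_t}(\bar u(t))$. Hence $\psi_t^0(b(t))$ tends to the minimum of $\frac12A(v,v)+bv$ over
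$$V\ \text{ for (T+)},\qquad V\cap\operatorname{Ker}g_1'\ \text{ for (T−)},\qquad V\cap\operatorname{Ker}D\ \text{ for (D)}.$$

Let $F_s(a):=s^{-2}h_t(\bar u(t)+sa)$ if $\bar u(t)+sa\in U_t$, and $F_s(a):=+\infty$ otherwise. We compute the epi-limit $F$ of $F_s$. Since $F_s(a)\ge c|a|^2$, we shall have $F(v)\ge c|v|^2$ and $s^{-2}\psi_t(sb(t))\to\min_v[F(v)+bv]$. For bounded $a$ in the domain of $F_s$,
$$F_s(a)=\lambda_I(t)\varsigma+\tfrac12A(a,a)+o(1),\qquad \varsigma:=-s^{-2}g_I(\bar u(t)+sa)\ge0. \tag{23}$$
If $a\to v$ and $F_s(a)$ stays bounded, then $\varsigma_i$ is bounded whenever $\lambda_i>0$, and so $v\in V$.

c) In cases (T±), relation (23) shows that the lower epi-limit is at least
$$\begin{aligned}
F(v)&=\tfrac12A(v,v)&&\text{on }\{v\in V;\ g_1'v\le c_0\sigma^N\}&&\text{for (T+)},\\
F(v)&=\tfrac12A(v,v)-c_0\sigma^Ng_1'v&&\text{on }\{v\in V;\ g_1'v\le0\}&&\text{for (T−)},
\end{aligned}$$
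with $F=+\infty$ elsewhere. The map $a\mapsto s^{-1}g_I(\bar u(t)+sa)$ converges locally in $C^1$ to a surjective affine map. So there exist points $a\to v$ at which it takes exactly the value of the limit map at $v$. For $v$ in the domain of $F$, these points satisfy $F_s(a)\to F(v)$. Thus $F$ is the epi-limit.

Letting $\sigma\downarrow0$ in $F(v)\ge c|v|^2$ shows that $A$ is positive definite on a half-space of $V$, hence on $V$. Prescribing $g_1'v=\chi$ raises the minimum of $\frac12A(v,v)+bv$ over $V$ by $(\chi-\chi_b)^2/(2m_1)$. The limit of $\rho_t$ is therefore
$$\frac{(\chi_b-c_0\sigma^N)_+^2}{2m_1}\quad\text{for (T+)},\qquad -\frac{(-\chi_b-m_1c_0\sigma^N)_+^2}{2m_1}\quad\text{for (T−)}.$$
Since $\int_0^1(1-\sigma^N)^2d\sigma=2c_N$, integration gives (21).

d) In case (D), Taylor's formula shows that, whenever $a\to v$,
$$\vartheta(t)\varsigma\to-Z(v),\qquad Z(v):=\sigma^NDv+\tfrac12\vartheta g_I''(v,v). \tag{24}$$
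By (23), the lower epi-limit is at least $F(v):=\frac12A(v,v)+\Pi(Z(v))$ on $V$, and is $+\infty$ elsewhere.

Conversely, let $v\in V$ and let $\varsigma^*$ be optimal in $\Pi(Z(v))$. The rows $g_i'$, $i\in I\setminus\{i_0\}$, are linearly independent. So there exist $a\to v$ with $\varsigma_i=\varsigma_i^*$ for $i\ne i_0$. By (24), $\varsigma_{i_0}\to\varsigma^*_{i_0}\ge0$. The constraints are thus violated by $o(s^2)$ at most. Adding $o(s^2)\,d(t)$ to the control restores them, and changes $s^{-2}h_t$ by $o(1)$. So $F$ is the epi-limit, and $\rho_t$ tends to (22). □

**Remark 5.2.** Part a) of the proof is valid for $N=1$. Transversal junctions therefore make no contribution in Theorem 5.1. If all junctions have exponent one, Corollary 4.4(iii) shows that growth of any order $2+\omega<3$ implies quadratic growth.

**Remark 5.3.** The term (T+) is nonnegative and the term (T−) is nonpositive. The term (D) can have either sign. It is nonpositive if $\vartheta g_I''$ vanishes on $V$. It is positive if $A$ is positive definite on $V$ and the minimizer $v_b$ of $\frac12A(v,v)+bv$ on $V$ satisfies $Dv_b=0$ and $\vartheta g_I''(v_b,v_b)\ne0$. Both assertions are read off from (22).

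### 5.2. Examples

In the examples, time is treated as an additional state variable with prescribed initial value, and $y$ denotes the remaining scalar state, with $y(0)=0$. The costate $\bar p$ is zero, and (H1)–(H3) hold for every $R$.

**Example 5.4 (a minimum with nonzero third variation).** Let $T=2\pi$, $|u|\le1$, $\dot y=u-\sin t$, and
$$J=\tfrac12\int_0^T(u-\sin t)^2dt-\frac{y(T)^2}{2T}+c_1y(T)^3.$$
Take $\bar u=\sin t$. Then $\Omega=\frac12\int_0^T v^2dt-\frac1{2T}(\int_0^T v\,dt)^2\ge0$. The normalized Jacobi fields have $v^*=\pm1/T$ and $b=-v^*$.

The bounds are active only at $\pi/2$ and $3\pi/2$. There (T+) holds on both sides, with $N=2$, $c_0=\frac12$ and $m_1=1$. Theorems 4.3 and 5.1 give, for every $c_1$,
$$\alpha_\gamma=\frac{8\sqrt2}{15}\,(2\pi)^{-5/2},\qquad\gamma(s)=s^{1/2}.$$
So $\bar w$ is a strict minimum, with growth of exact order $5/2$. Without the bounds it is not a minimum when $c_1\ne0$, as constant variations show.

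**Example 5.5 (loss of linear independence).** Let $T=1$, $u\in\mathbb R^4$, let $N\ge2$ be an integer, and let $c_2\ge0$. Consider
$$\pm(u_1u_2+u_3^2)-u_4\le0,\qquad \dot y=u_3+c_2u_2,$$
$$J=\int_0^1\big[\tfrac12(u_1-t^N)^2+\tfrac12u_2^2+\tfrac12u_3^2+u_4\big]dt-\tfrac12y(1)^2.$$
Take $\bar u=(t^N,0,0,0)$. Both constraints are always active, with $\lambda(t)=(\frac12,\frac12)$, and their gradients are independent for $t>0$. The critical cone is given by $v_2=v_4=0$, and on it
$$\Omega=\tfrac12\int_0^1(v_1^2+v_3^2)\,dt-\tfrac12\Big(\int_0^1v_3\,dt\Big)^2\ge0.$$
Neither depends on $c_2$. The normalized Jacobi fields have $b=\pm(0,c_2,1,0)$.

At $\tau=0$ we are in case (D), with $\vartheta=(\frac12,-\frac12)$, $Dv=v_2$ and $\Pi(Z)=|Z|$. For $b=-(0,c_2,1,0)$,
$$\varrho(\sigma)=\min_{v\in\mathbb R^3}\Big[\tfrac12v_1^2+\tfrac12v_2^2+\tfrac12(v_3-1)^2-c_2v_2+|\sigma^Nv_2+v_1v_2+v_3^2|\Big]. \tag{25}$$
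If $c_2=0$, Remark 5.3 gives $\Gamma>0$ for both Jacobi fields. So $\bar w$ is a strict minimum, with growth of exact order $2+1/N$.

On the other hand, testing (25) with $v=(0,(c_2-\sigma^N)_+,0)$ and with $v=(0,-\sigma^{-N},1)$ gives
$$\varrho(\sigma)\le\tfrac12-\tfrac12(c_2-\sigma^N)_+^2,\qquad \varrho(\sigma)\le c_2\sigma^{-N}+\tfrac12\sigma^{-2N}. \tag{26}$$
Use the first bound for $\sigma^N\le c_2$ and the second otherwise. For large $c_2$ we obtain
$$\Gamma\le-c_Nc_2^{2+1/N}+O(c_2^{1/N})<0,$$
and $\bar w$ is not a weak minimum.

**Example 5.6 (a logarithmic order).** The condition $\omega<1$ leaves out orders very close to three, and such orders do occur with polynomial data. In Example 5.5 take $N=1$ and $c_2>0$, and add the constraint $y(1)\ge0$. For every $s>0$,
$$J(w)=\int_0^1(\ell-s\dot y)\,dt+\tfrac12s^2-\tfrac12(y(1)-s)^2.$$
The minimum of $\ell-s\dot y$ over the control set is exactly $s^2(\varrho(t/s)-\frac12)$, with $\varrho$ given by (25).

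The function $\varrho$ is bounded. For $\sigma\ge c_2$, use $|Z|\ge c_2Z/\sigma$ in (25) to get $\varrho(\sigma)\ge c_2/(\sigma+2c_2)$. With (26), this gives $\varrho(\sigma)=c_2/\sigma+O(\sigma^{-2})$, and shows that the minimizers in (25) tend to $(0,0,1)$ as $\sigma\to\infty$. Taking $s=y(1)$, we obtain
$$J(w)\ge(c_2+o(1))\,s^3\log(1/s)\qquad\text{as }s=y(1)\downarrow0.$$
The pointwise minimizers give feasible trajectories with $y(1)=s(1+o(1))$ and $J(w)\le(c_2+o(1))s^3\log(1/s)$. The estimate is therefore sharp.
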